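# Production Planning with a Repeating Season: Algorithms and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-product planning problem of Florian, Lenstra and Rinnooy Kan is considered for a season of $n$ periods that repeats forever, with the cost per season to be minimized. For piecewise linear costs and storage that is not free, every case that they proved NP-hard is shown to become PSPACE-complete. This holds even for equal demands and unit storage costs, and also for a finite number of seasons given in binary. A polynomial algorithm is given for the infinite horizon problem with equal capacities, set-up costs, linear production and storage costs, and no speculative motive for holding stock.

(INVENTORY/PRODUCTION—DETERMINISTIC MODELS; COMPUTATIONAL COMPLEXITY)

## 1. Introduction

Florian, Lenstra and Rinnooy Kan [5] classified single-product planning problems by their cost functions, set-up costs and capacity limits. Each of their hard cases is essentially one KNAPSACK problem, spread over a horizon that is listed period by period. Demands and costs are often seasonal, however, and then only one season needs to be listed. We ask what becomes of the classification when this season repeats.

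Graves and Orlin [7] solved the uncapacitated seasonal problem in polynomial time for fixed-charge production costs and linear storage costs. We know of no complexity result for its capacitated counterpart. Periodic problems are often PSPACE-complete when a whole vector is carried from one period to the next [11], [6]. So is reachability for a single counter that must stay between a lower and an upper bound [3], even without control states [2]. An inventory, however, is a single number without an upper bound. The closest model of this kind is the one-player average-energy game with a lower bound, which Bouyer et al. [1] showed to be NP-hard and in PSPACE.

In §2 we prove that the seasonal problem is PSPACE-complete. The inventory serves as the memory of a computation, and a linear storage cost is enough to keep that memory from being corrupted. We also show that optimal production rules have no short description unless PSPACE ⊆ P/poly.

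In §3 we consider equal capacities. Optimal cycles may be exponentially long here, so the algorithm of Florian and Klein [4] cannot simply be applied to them. For fixed-charge costs without a speculative motive, we show that an optimal plan is described by $n$ set-up frequencies, which can be found in polynomial time.

In §4 we treat convex costs. We also observe that the hard instances of [5], which have zero storage costs, become easy. The Appendix closes the gap left in [1]. Table 1 collects the results.

**TABLE 1. Summary of Complexity Results**

| Case | Listed horizon [5] | Season repeated forever |
|---|---|---|
| convex costs, no set-up costs | polynomial | polynomial (§4; cf. [12]) |
| concave costs, no capacity limits | polynomial | polynomial* [7] |
| concave costs, equal capacities | polynomial | polynomial** (§3) |
| all other cases of [5], storage not free | NP-hard | PSPACE-complete (§2) |
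| zero storage costs, finite capacities | NP-hard | polynomial (§4) |

\* for fixed-charge production costs and linear storage costs
\*\* for such costs, without a speculative motive

## 2. General Case

Period $i$ $(i=1,\dots,n)$ has an integer demand $r_i$, an integer or infinite capacity $c_i$, a production cost function $p_i$ and a storage cost function $h_i$. Period $i+n$ has the same data as period $i$. We have $p_i(0)=0$ and $p_i(x)=b_i+p_i'(x)$ for $x>0$, where $b_i\ge0$ is the set-up cost.

The functions $p_i'$ and $h_i$ are nonnegative, continuous, nondecreasing and piecewise linear with integer breakpoints. They are listed piece by piece, with all numbers in binary. We write $R=r_1+\dots+r_n$ and assume $R\le c_1+\dots+c_n$. Except in Proposition 7, *storage is not free*, meaning that at least one $h_i$ is unbounded.

A *cyclic plan* of $K$ seasons consists of integers $x_t$ and $I_t$ with
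$$I_t=I_{t-1}+x_t-r_t\ge0,\qquad 0\le x_t\le c_t\qquad(t=1,\dots,Kn),\qquad I_0=I_{Kn}.$$
Its cost per season is $K^{-1}\sum_t(p_t(x_t)+h_t(I_t))$. The *infinite horizon problem* asks whether some cyclic plan, of any length, costs at most $\gamma$ per season. In the *finite horizon problem*, $K$ is given in binary and $I_0=0$ is required.

**PROPOSITION 1.** *Both problems belong to PSPACE.*

**PROOF.** Choose a period $i$ and an integer $\Theta$ of polynomial length such that $h_i(I)>2\gamma$ for $I>\Theta$. Consider a shortest cyclic plan that costs at most $\gamma$ per season. Its $K$ inventories at the end of period $i$ are distinct. Otherwise it would split into two cyclic plans, one of which is at least as good.

At least half of these inventories are at most $\Theta$, so $K\le2(\Theta+1)$. Hence no inventory exceeds $\Theta+KR$. In the finite horizon problem no inventory exceeds $KR$. In both cases a plan can be guessed period by period in polynomial space, and Savitch's theorem [14] applies. Q.E.D.

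The same bounds show that an optimal cyclic plan exists. Our main result is the converse of Proposition 1.

**PROPOSITION 2.** *Both problems are PSPACE-complete for equal demands, storage costs $h_i(I)=I$, arbitrary capacities and production costs $p_i(x)=b_i+\pi_ix$ $(x>0)$. This is so even if* (a) *all $\pi_i$ are zero, or* (b) *all $b_i$ are equal.*

We reduce from the following PSPACE-complete problem [15], [3, Lemma 2].

QUANTIFIED KNAPSACK: Given nonnegative integers $a_1,\dots,a_m,A$ and quantifiers $Q_1,\dots,Q_m$, is it true that $Q_1z_1\cdots Q_mz_m:\ \sum_ia_iz_i=A$, where $z_i\in\{0,1\}$?

Each season will check one assignment, and groups of digits of the inventory will record how often each $z_i$ has been equal to one. These two ideas are due to Fearnley and Jurdziński [3]. They read the digits by equality tests, which require an upper bound on the counter. We have to obtain the same effect from costs alone, and we have to control carries between digits in plans of any length.

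To this end we first study a relaxation in which stock may be bought or discarded at a price $M$. Let
$$M=2^m,\qquad B=8M^3.$$

A *system* is a pair of affine functions $\delta,w$ with integer coefficients on $\{0,1\}^d$. They give the net supply and the price of a season's decisions. A *word* is a sequence $y=(y^1,\dots,y^T)$ of vectors in $\{0,1\}^d$. A *trajectory* is a sequence of reals $J_0,\dots,J_T\ge0$ with $J_0=J_T=0$. We define
$$\operatorname{cost}(y,J)=\sum_{t=1}^T\Big(J_t+w(y^t)+M\,\big|J_t-J_{t-1}-\delta(y^t)\big|\Big),\qquad \operatorname{val}(y)=\min_J\operatorname{cost}(y,J).$$

**LEMMA 1.** *The value of a word is an integer. Cutting an optimal trajectory at its zeros yields optimal trajectories for words of length at most $2M+1$.*

**PROOF.** Replace $J_t$ by $\lfloor J_t+\theta\rfloor$, with $\theta$ uniform in $[0,1)$. Each $J_t$ and each $J_t-J_{t-1}-\delta(y^t)$ is rounded to an adjacent integer and keeps its expectation. Hence the expected cost is unchanged, and some integer trajectory is optimal.

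The cost is additive over the pieces between zeros, so each piece is optimal. If more than $2M$ consecutive $J_t$ were positive, lowering them by a small $\epsilon$ would save more than $2M\epsilon$ in storage. It would add at most $2M\epsilon$ in penalties, which contradicts optimality. Q.E.D.

Let $\bar J_t=\delta(y^1)+\dots+\delta(y^t)$. We say that a system *selects* a possibly empty set $\mathcal H$ of words of length $L$ if the following two conditions hold.

(i) Each $y\in\mathcal H$ has $\bar J_t>0$ for $0<t<L$, $\bar J_L=0$ and $\operatorname{cost}(y,\bar J)=0$.

(ii) For all $y$ and $J$ we have $\operatorname{cost}(y,J)\ge0$. Equality holds only if $y$ is a concatenation of words from $\mathcal H$ and $J=\bar J$.

Given such a system and one of its variables $z$, we append a digit by passing to
$$\delta'=B\delta+\alpha,\qquad w'=Bw+\omega.$$
We use two kinds of digit.

- *Hold $z$.* Introduce a new variable $v$, and let $\alpha=z-Lv$ and $\omega=\frac12L(L-1)v$. Let $\mathcal H'$ consist of the words of $\mathcal H$ in which $z$ is constant, extended by $v^1=z^1$ and $v^2=\dots=v^L=0$.
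- *Switch $z$.* This is applied only if $z$ is constant in each word of $\mathcal H$. Let $\alpha=2-4z$ and $\omega=-L$. Let $\mathcal H'$ consist of all concatenations of a word of $\mathcal H$ with $z=0$ and a word of $\mathcal H$ with $z=1$, in this order.

**LEMMA 2.** *If $(\delta,w)$ selects $\mathcal H$ and $L\le M$, then $(\delta',w')$ selects $\mathcal H'$.*

**PROOF.** Along a word of $\mathcal H'$, the partial sums of $\alpha$ are
$$e_t=z(t-L)\quad(1\le t\le L)\ \text{ for hold},\qquad e_t=2\min\{t,2L-t\}\quad(1\le t\le2L)\ \text{ for switch}. \tag{1}$$
In both cases $\sum_t(e_t+\omega(y^t))=0$. Moreover, $B\bar J_t+e_t$ is positive before the last step and zero at the last step. This proves (i).

For (ii) it suffices to consider an optimal trajectory $J'$ of the new system. By Lemma 1 we may assume that $T\le2M+1\le3M$. Since $|\alpha|\le M$ and $|\omega|\le M^2$,
$$\operatorname{cost}'(y,J')\ge B\operatorname{cost}(y,J'/B)-\sum_t\big(|\omega(y^t)|+M|\alpha(y^t)|\big)\ge B\operatorname{val}(y)-6M^3.$$
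Here $v$ is ignored when $y$ is read as a word of the old system. The right-hand side is positive if $\operatorname{val}(y)\ge1$. As $\operatorname{val}(y)$ is a nonnegative integer, we may assume that it is zero. Then $y$ is a concatenation of words from $\mathcal H$, which we call blocks.

Write $\alpha_t=\alpha(y^t)$ and $\omega_t=\omega(y^t)$, and put
$$E_t=J'_t-B\bar J_t,\qquad u_t=E_t-E_{t-1}-\alpha_t,\qquad P_k=E_{kL}.$$
Since $\bar J$ vanishes at the end of each block, all $P_k$ are nonnegative, and the first and last are zero. By (i) for the old system,
$$\operatorname{cost}'(y,J')=\sum_t(E_t+\omega_t+M|u_t|).$$

Number the steps of block $k$ by $s=1,\dots,L$, and let $\lambda_s=\frac12(L+1)-s$. Summation by parts gives
$$\sum_sE_s=\tfrac12L(P_{k-1}+P_k)+\sum_s\lambda_s(\alpha_s+u_s)+\tfrac12(P_k-P_{k-1}).$$
The last terms cancel over all blocks. Write $P=P_{k-1}+P_k$ and $U=\sum_s|u_s|$. Since $|\lambda_s|\le\frac12(L-1)$ and $M\ge L$, the cost is at least the sum over all blocks of
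$$\Gamma=\tfrac12L(P+U)+\tfrac12U+\sum_s(\lambda_s\alpha_s+\omega_s).$$
We also have
$$\Big|\sum_s\alpha_s\Big|=\Big|P_k-P_{k-1}-\sum_su_s\Big|\le P+U. \tag{2}$$

*Hold.* Let $Z=\sum_sz^s$ and $V=\sum_sv^s$. The sum $\sum_s\lambda_sz^s$ is smallest when the ones come last, so
$$\sum_s(\lambda_s\alpha_s+\omega_s)\ge-\tfrac12Z(L-Z)+L\sum_s(s-1)v^s.$$
By (2),
$$Z(L-Z)\le(L-1)\min\{Z,L-Z\}\le(L-1)|Z-LV|\le(L-1)(P+U).$$
Hence $\Gamma\ge\frac12(P+U)+L\sum_s(s-1)v^s\ge0$. If $\Gamma=0$, then $P=U=0$, $v^s=0$ for $s>1$, and $Z=Lv^1$. The block then belongs to $\mathcal H'$.

*Switch.* Here $\alpha_s$ is constant on the block and equal to $\pm2$, and $\sum_s\lambda_s=0$. So
$$\Gamma=\tfrac12L(P+U-2L)+\tfrac12U,$$
which is nonnegative by (2). If $\Gamma=0$, then $U=0$, $P=2L$ and $P_k-P_{k-1}=\pm2L$. Thus $(P_{k-1},P_k)$ is $(0,2L)$ if $z=0$ and $(2L,0)$ if $z=1$. If this holds for all blocks, then they alternate, starting with $z=0$ and ending with $z=1$.

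In both cases zero cost forces all $u_t$ to vanish, so that $J'$ is the sequence of partial sums of $\delta'$. Q.E.D.

**PROOF OF PROPOSITION 2.** *The system.* Start with $\delta=\sum_ia_iz_i-A$ and $w=0$. This system selects the solutions of the knapsack equation, as words of length one. For $i=m,m-1,\dots,1$, hold $z_i$, and then switch $z_i$ if $Q_i=\forall$. The word length never exceeds $M$, so Lemma 2 applies throughout.

After $z_i$ has been treated, the following holds for every assignment to $z_1,\dots,z_{i-1}$:

> The selected set contains a word that keeps these variables at the assigned values if and only if $Q_iz_i\cdots Q_mz_m:\sum_ja_jz_j=A$ is true for that assignment.

This follows by induction, since holding asks for one value of $z_i$ and switching asks for both. The final system therefore selects a set $\mathcal H$, of words of some length $N$, that is nonempty exactly when the formula is true. It has $d=2m$ variables, and its coefficients have grown by $O(m^2)$ bits.

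Since $B$ exceeds all coefficients of each $\alpha$, every variable has a nonzero coefficient in the final $\delta$. Also, $\delta$ is negative when the first new variable $v$ is one and all other variables are zero. After complementing some variables we may thus write
$$\delta(y)=\sum_{j=1}^dc_jy_j-D,\qquad w(y)=w_0+\sum_{j=1}^dw_jy_j,$$
with positive integers $c_j$ and $D$.

*The instance.* The season has $n=d+1$ periods, numbered $0,\dots,d$, each with demand $D$. Period $j\ge1$ has capacity $c_j$. As in [5], period 0 supplies all demands but the last, so $c_0=dD$. With maxima taken over $j\ge1$, let
$$W=\max|w_j|,\qquad\beta=n(W+M\max c_j),\qquad\Lambda=\beta+n(W+M+1).$$
Let $b_0=\beta$ and $\pi_0=0$. For $j\ge1$ define $b_j$ and $\pi_j$ by
$$b_j+\pi_jc_j=(\Lambda-n+j)c_j+nw_j,$$
with $\pi_j=0$ in case (a) and $b_j=\beta$ in case (b). In both cases $b_j\ge0$, $0\le\pi_j\le\Lambda$ and $b_j\ge nw_j+nMc_j$.

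Consider season $t$ of a cyclic plan, with initial inventory $J_{t-1}$, amounts $x_0,\dots,x_d$ and final inventory $J_t$. Let $y_0=1$. For $j\ge1$ let $y_j=1$ if $x_j>0$ and $y_j=0$ otherwise, and write $y^t=(y_1,\dots,y_d)$. With $\epsilon_j=x_j-c_jy_j$,
$$J_t-J_{t-1}-\delta(y^t)=\sum_{j=0}^d\epsilon_j.$$
The storage costs of the season are $nJ_{t-1}+\sum_j(n-j)x_j-\frac12n(n+1)D$. With $\kappa=\beta-(\Lambda-n)c_0$, we claim that
$$p_j(x_j)+(n-j)x_j-\Lambda x_j-nw_jy_j\ \ge\ nM|\epsilon_j|\qquad(j\ge1), \tag{3}$$
$$p_0(x_0)+nx_0-\Lambda x_0-\kappa\ \ge\ nM|\epsilon_0|, \tag{4}$$
with equality whenever the corresponding $\epsilon_j$ is zero. The left-hand side of (3) is $0$ for $x_j=0$ and $(b_j-nw_j)(1-x_j/c_j)$ otherwise. The left-hand side of (4) is $(\Lambda-n)c_0-\beta$ for $x_0=0$ and $(\Lambda-n)(c_0-x_0)$ otherwise. The claim follows from the choice of the constants.

Now let $\gamma=\Lambda nD+\kappa-nw_0-\frac12n(n+1)D$. A cyclic plan of $K$ seasons produces $KnD$ units. Adding (3) and (4) over all seasons gives
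$$\text{total costs}-K\gamma\ \ge\ n\sum_{t=1}^K\Big(J_t+w(y^t)+M\big|J_t-J_{t-1}-\delta(y^t)\big|\Big), \tag{5}$$
with equality if all $\epsilon_j$ vanish.

Rotate the seasons so that $J_0$ is the smallest $J_t$. Then $J-J_0$ is a trajectory, and the sum in (5) equals $\operatorname{cost}(y,J-J_0)+KJ_0\ge0$. Hence a cost of at most $\gamma$ per season is possible only if $y$ is a concatenation of words from $\mathcal H$ and $J=\bar J$. In that case the formula is true.

Conversely, given $y\in\mathcal H$, start with no stock and produce $x_0=c_0$ and $x_j=c_jy_j^t$ in season $t$. The demands of periods $0,\dots,d-1$ are covered by period 0, and the season ends with inventory $\bar J_t\ge0$. This cyclic plan has $N$ seasons, has $I_0=0$, and costs exactly $\gamma$ per season. The reduction is therefore valid for both problems, with $K=N$ in the finite horizon problem. Q.E.D.

**PROPOSITION 3.** *Every case that is NP-hard in Table 1 of [5] is PSPACE-complete for both problems, even with equal demands and $h_i(I)=I$.*

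**PROOF.** We adapt the instance of case (b) by the two devices of [5, Proposition 2].

First, drop the capacity limits and continue $p_j$ beyond $c_j$ with slope $\Lambda+nM$. Then (3) and (4) remain valid for all $x_j\ge0$, and $p_j'$ is convex. This settles convex costs with equal set-up costs. A common capacity limit of $\max_{j\ge0}c_j$ may be imposed without effect.

Second, interpolating $p_j$ linearly between 0 and 1 removes the set-up cost and changes no value at an integer. Applied to the original instance, this gives concave costs with arbitrary capacities. Applied to the adapted instance, it gives arbitrary costs without set-up costs. All remaining cases contain one of these. Q.E.D.

A planner might still hope for a short rule that prescribes how much to produce, even if that rule is hard to find. Consider Boolean circuits that compute $x_t$ from $I_{t-1}$ and the position of $t$ in the season. We call such a circuit an *optimal rule* if it generates an optimal cyclic plan from some initial inventory.

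**PROPOSITION 4.** *If all instances of the kind in Proposition 2(a) have optimal rules of polynomial size, then PSPACE ⊆ P/poly.*

**PROOF.** Fix a language in PSPACE and an input length $k$. The statement that the bit $\zeta$ is the answer to the input $\xi\in\{0,1\}^k$ can be written as a quantified 3-CNF formula of polynomial size, with free variables $\xi$ and $\zeta$. Turn each clause into an equation with two slack bits, quantified existentially and last. Add these equations, using distinct powers of 10 as weights. After complementing variables as needed, we obtain a true instance of QUANTIFIED KNAPSACK that begins with $\forall\xi\,\exists\zeta$. Only the correct $\zeta$ makes the rest of the formula true.

By (5), an optimal plan for the resulting instance runs through words of $\mathcal H$, with $J=\bar J$. Each such word consists of $2^k$ blocks in a fixed order, one for each $\xi$. In that block $\zeta$ is the answer to $\xi$.

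At the start of the block, the digits appended for $\xi$ are given by (1) and depend on $\xi$ alone. All higher digits vanish. So we can compute this inventory from $\xi$, apply the rule for one season, and read off $\zeta$. Q.E.D.

## 3. Concave Costs

Proposition 2(a) needs unequal capacities. Suppose now that $c_i=c$, $p_i(x)=b_i+\pi_ix$ for $x>0$, and $h_i(I)=\eta_iI$. Suppose also that there is *no speculative motive*:
$$\pi_i+\eta_i\ge\pi_{i+1}\qquad(i=1,\dots,n;\ \pi_{n+1}=\pi_1).$$
This includes constant unit production costs. Optimal cycles can be exponentially long even for $n=1$. Indeed, a large set-up cost forces full lots, and then $K$ is a multiple of $c/\gcd(c,R)$.

For $f\in[0,1]^n$, extended periodically, write $Y^f_t=f_1+\dots+f_t$ and $|f|=Y_n^f$.

**PROPOSITION 5.** *Under these assumptions, one can compute in polynomial time the minimum cost per season, together with a rational vector $f$ such that it is optimal to set up in the periods $t$ with $\lfloor Y^f_t\rfloor>\lfloor Y^f_{t-1}\rfloor$.*

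The proof combines the residue decomposition behind the formulation of Pochet and Wolsey [13] with rounding to regular sequences, as in Hajek [9]. The resulting linear program has exponentially many terms, and the main task is to add them up.

**PROOF.** Substituting $x_t=I_t-I_{t-1}+r_t$ changes the cost per season by a constant and replaces $\eta_i$ by $\eta_i+\pi_i-\pi_{i+1}\ge0$. So we may assume that all $\pi_i$ are zero. Let $R_t=r_1+\dots+r_t$.

*Reduction to $n$ variables.* Let $Y_t$ count the set-ups up to period $t$ in a periodic pattern whose capacity per cycle covers the demand per cycle. Every plan with these set-ups has
$$I_t\ge I_t(Y)=\max_{u\ge t}\big(R_u-R_t-c(Y_u-Y_t)\big).$$
These bounds are attained simultaneously, because $I_{t-1}(Y)=\max\{0,\,I_t(Y)+r_t-c(Y_t-Y_{t-1})\}$.

For every integer $a$ we have $\sum_{\rho=0}^{c-1}\lceil(a-\rho)/c\rceil=a$. Hence $I_t(Y)=F_t(Y)$, where
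$$F_t(Y)=\sum_{\rho=0}^{c-1}\ \max_{u\ge t}\Big(\Big\lceil\frac{R_u-R_t-\rho}{c}\Big\rceil-Y_u+Y_t\Big).$$
This expression is convex in $Y$ and makes sense for fractional $Y$. Define
$$G(f)=\sum_{i=1}^n\big(b_if_i+\eta_iF_i(Y^f)\big)\qquad(f\in[0,1]^n,\ c|f|\ge R).$$
Increasing $u$ by $cn$ changes a term of $F_i(Y^f)$ by $R-c|f|\le0$, so each maximum may be restricted to $u<i+cn$. Thus $G$ is the maximum of finitely many affine functions with coefficients of polynomial length.

Given a cyclic plan, let $f_i$ be the fraction of its seasons with a set-up in period $i$. Then $Y^f_u-Y^f_t$ is the average of $Y_{u+kn}-Y_{t+kn}$ over $k=0,\dots,K-1$. By convexity, the plan costs at least $G(f)$ per season.

Conversely, let $f$ be a rational minimizer of $G$, with common denominator $K$. For $0\le\theta<1$, the pattern $Y^\theta_t=\lfloor Y^f_t+\theta\rfloor$ repeats after $K$ seasons and has enough capacity. Rounding commutes with maxima, and
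$$\int_0^1\lceil a-\theta\rceil\,d\theta=\int_0^1\lfloor a+\theta\rfloor\,d\theta=a$$
for every real $a$. Hence $\int_0^1F_t(Y^\theta)\,d\theta=F_t(Y^f)$, and the cost per season of $Y^\theta$ averages $G(f)$. No pattern costs less than $G(f)$, and $Y^\theta=Y^0$ for $\theta<1/K$. So $Y^0$ is optimal.

*Minimizing $G$.* By the equivalence of separation and optimization [8, Theorem 6.4.9], it suffices to find, for given rational $f$, an affine piece of each $F_i(Y^f)$ that is attained at $f$. Renumber the periods so that $i=0$, and let
$$\phi(\rho,u)=\lceil(R_u-\rho)/c\rceil-Y^f_u\qquad(\rho\in\mathbb Z,\ u\ge0).$$
Let $\mu(\rho)$ be the smallest $u$ that maximizes $\phi(\rho,u)$. It depends only on $\rho$ modulo $c$. The required piece is $\sum_{\rho=0}^{c-1}\phi(\rho,\mu(\rho))$, with $\mu$ held fixed.

For each $j=0,\dots,n-1$, maximizing over $u=j+kn$ is an integer program in two variables. So any single value $\mu(\rho)$ can be found in polynomial time [10].

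On the interval $R_j\le\sigma<R_j+c$, the term $\phi(\sigma,j)$ is constant, while all other terms are nonincreasing in $\sigma$. Hence the set $\Omega_j$ of those $\sigma$ in the interval with $\mu(\sigma)=j$ is a final segment of it, possibly empty. We find it by binary search. Modulo $c$, the sets $\Omega_0,\dots,\Omega_{n-1}$ are disjoint arcs. Let $\Omega$ be their union.

Since $\phi(\rho,u+n)=\phi(\rho-R,u)-|f|$, we have $\mu(\rho)=\mu(\rho-R)+n$ for $\rho\notin\Omega$. For $\sigma\in\Omega$, let $\tau(\sigma)$ be the least $k\ge1$ with $\sigma+kR\in\Omega$ modulo $c$. It follows that the numbers
$$\sigma+kR\qquad(\sigma\in\Omega,\ 0\le k<\tau(\sigma))$$
represent each residue exactly once, and that $\mu(\sigma+kR)=\mu(\sigma)+kn$.

Let $\sigma\in\Omega_j$, and let $\rho\in\{0,\dots,c-1\}$ be the residue of $\sigma+kR$. Then $\lceil(R_j+kR-\rho)/c\rceil=(\sigma+kR-\rho)/c$. The required piece is therefore
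$$\sum_{j=0}^{n-1}\ \sum_{\sigma\in\Omega_j}\ \sum_{k=0}^{\tau(\sigma)-1}\Big(\frac{\sigma+kR}{c}-Y_j^f-k|f|\Big)-\frac{c-1}{2}. \tag{6}$$

It remains to show that $\tau$ changes at few places. Suppose that $\sigma,\sigma+1\in\Omega_j$ have different values of $\tau$, and let $k$ be the smaller value. Exactly one of $\sigma+kR$ and $\sigma+1+kR$ lies in $\Omega$, so that one is an endpoint $e$ of an arc. Then $\sigma$ or $\sigma+1$ is the first point of $\Omega$ in the sequence $e-R,e-2R,\dots$.

There are at most $2n$ endpoints. For each of them, this first point is found by solving at most $n$ integer programs in two variables. Cutting the arcs on both sides of these points leaves $O(n)$ intervals on which $\tau$ is constant, and its values are found in the same way. On each interval, the sums in (6) are sums of arithmetic progressions. Q.E.D.

## 4. Convex Costs

Without set-up costs, convexity removes any need for long cycles. The following is a simple instance of the averaging principle for dynamic network flows [12].

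**PROPOSITION 6.** *If all $p_i$ and $h_i$ are convex, with no set-up costs, then some optimal cyclic plan has one season and can be found in polynomial time.*

**PROOF.** Averaging the seasons of a cyclic plan gives a fractional one-season plan that costs no more. The one-season problem is a network flow problem with convex piecewise linear costs and integer breakpoints. It has an integer optimum, which linear programming finds. Q.E.D.

Free storage has the same effect as convexity, whatever the production costs are.

**PROPOSITION 7.** *With zero storage costs and finite capacities, the minimum cost per season can be computed in polynomial time.*

**PROOF.** Let $\check p_i$ be the lower convex envelope of $p_i$ on $[0,c_i]$. By averaging, no cyclic plan costs less per season than
$$\min\Big\{\sum_i\check p_i(x_i)\ :\ \sum_ix_i=R,\ 0\le x_i\le c_i\Big\},$$
which is a linear program. In a rational optimal solution, each point $(x_i,\check p_i(x_i))$ is a rational convex combination of two points of the graph of $p_i$ with integer abscissas. Let $K$ be a common denominator of the weights. Use these amounts in the corresponding proportions over $K$ seasons, starting from $I_0=KR$. This plan attains the bound. Q.E.D.

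Storage costs play no part in the hardness proof of [5]. For a season that repeats forever, with finite capacities, they make the difference between a polynomial problem and a PSPACE-complete one.

## 5. Summary

When the season repeats and storage is not free, every NP-hard case of [5] becomes PSPACE-complete, although the only state is one inventory level. Each of the three polynomial cases remains polynomial over an infinite horizon, under the cost restrictions shown in Table 1. We have not determined the complexity for equal capacities with a speculative motive or with nonlinear concave costs. Our polynomial algorithms also do not cover a prescribed finite number of seasons.

## Appendix. Average-Energy Games

The one-player problem of [1] is given by a directed graph with integer arc weights in binary, an initial vertex and a threshold. The *energies* of a walk are the partial sums of its weights. One asks for an infinite walk whose energies are nonnegative and whose average energy has upper limit at most the threshold. This problem is in PSPACE [1, Theorem 18].

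**PROPOSITION 8.** *The problem is PSPACE-complete.*

**PROOF.** Take the final system of Proposition 2. Form a circuit of $d$ stages followed by one arc of weight $-D$. Stage $j$ offers two paths of three arcs, with weights
$$(g,\,-g,\,0)\quad\text{for }y_j=0,\qquad(g+g_j,\,-g-g_j,\,c_j)\quad\text{for }y_j=1.$$
Here $\ell=3d+1$, $g_j=\ell w_j-(\ell+1-3j)c_j$ and $g=\max_j|g_j|$.

Let $J_t$ be the energy after round $t$. All energies are nonnegative exactly when all $J_t$ are. The $\ell$ energies of round $t$ have mean $J_{t-1}+w(y^t)+\gamma'$ for a constant $\gamma'$, which we take as the threshold. Repeating a word of $\mathcal H$ attains it.

If $\mathcal H$ is empty, Lemma 1 shows that every word of length $T$ has value at least $T/(2M+1)$. Using the trajectory $(J_0,\dots,J_{T-1},0)$, we obtain
$$\sum_{t=1}^T\big(J_{t-1}+w(y^t)\big)\ge\frac{T}{2M+1}-MJ_T.$$
If $\liminf J_T/T=0$, the average energy has upper limit at least $\gamma'+1/(2M+1)$. Otherwise it tends to infinity. Q.E.D.
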